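# Measurement Limits of the $\ell_{2,\infty}$ Blind Stopping Rule in Block-Sparse Spectrum Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The blind-block orthogonal least squares algorithm of Lu, Xu, Wang and Tian stops when the largest block correlation of the residual falls below a fixed multiple of the residual norm. We bound what this rule can achieve with any measurement matrix and any threshold. Consider $N$ blocks of length $d$ and two requirements. First, the rule dismisses no nonzero noiseless spectrum with at most $k$ occupied blocks. Second, on white Gaussian noise it selects fewer than $f\le k$ blocks with probability at least $1/2$.

For fixed $d$, with $k\to\infty$, $N/k\to\infty$ and $\log N=o(k)$, the least number of measurements that meets both requirements is
$$(1+o(1))\,kd\,\frac{\log(N/f)}{\log(N/k)}.$$
If exact noiseless recovery is also required and $\log(eN/k)\ll d\ll\log(N/f)$, the least number is $(2+o(1))k\log(N/f)$. At fixed occupancy and block length, every design at or below the Nyquist rate either misses some noiseless spectrum or, with high probability, marks a constant fraction of a vacant band as occupied. The main tool is a small-ball estimate for maxima of Gaussian block norms that needs no assumption on their correlations.

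## 1. Introduction

A cognitive radio must locate the vacant channels of a wide band before it transmits. Compressive spectrum sensing (CSS) attempts this below the Nyquist rate. Since the occupied frequencies come in contiguous groups, block greedy algorithms are natural for the task [2]. These algorithms have to decide when to stop, although neither the number of active users nor the noise power is known.

Chen et al. [3] addressed this difficulty with a scale-free stopping rule for orthogonal matching pursuit. Lu et al. [1] extended it to block orthogonal least squares (BOLS). Their algorithm, B-BOLS-CSS, stops when the measurement matrix $\mathbf D$ and the residual $\mathbf r$ satisfy
$$\|\mathbf D^T\mathbf r\|_{2,\infty}\le\tau\|\mathbf r\|_2. \tag{1}$$
Their Theorem 3 asserts recovery of every sufficiently strong block-sparse spectrum under a coherence condition. Their experiments also report good performance on the highly coherent hybrid matrices of [4]. This raises the question of how much a better matrix, threshold or analysis could gain.

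Earlier work does not answer it. Other stopping rules are analyzed in [5, 6]. The noisy guarantees and converses in [7, 8, 9] concern signal strength, whereas the obstruction studied here persists at infinite signal-to-noise ratio (SNR). The statistic in (1) also appears in the optimality conditions of the group square-root Lasso [10], whose guarantees assume a well-conditioned design. We know of no converse for (1) that covers all matrices.

For nearly orthogonal columns and $d=1$, one simply compares the signal level $k^{-1/2}$ with the noise level $\sqrt{2\log N/m}$, where $m$ is the number of measurements. A general matrix can change both levels. Correlated columns lower the noise level, and columns outside the support can raise the signal level.

The closest tools come from convex geometry. Gluskin [11] and Carl and Pajor [12] showed that the symmetric convex hull of $N$ unit vectors in $\mathbb R^K$ has inradius $O(\sqrt{\log(eN/K)/K})$. Random vectors attain this order, a fact used for noise-blind decoding in [13]. Those results compare the inradius with the lengths of the vectors. We need to compare it with the lower tail of a Gaussian maximum, with the exact constant and for blocks.

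Our contributions are the following.

1. We prove a nonasymptotic lower bound on $m$ for every matrix, threshold and block selection method (Theorem 1). It assumes white Gaussian noise and is worst-case over the spectrum.

2. We construct matrices that meet the two detection requirements at this bound (Theorem 2). When $k\to\infty$, $N/k\to\infty$ and $\log N=o(kd)$, the leading constants agree if $d/\log(N/f)$ tends to $0$ or $\infty$. Otherwise they are within a factor $1.71$. These matrices are not claimed to permit recovery.

3. For noiseless recovery by the complete algorithm, Gaussian matrices match the bound in order when $\log(eN/k)=O(d)$. They match its constant when $\log(eN/k)\ll d\ll\log(N/f)$. A different blind statistic needs only $O(k(d+\log(eN/k)))$ measurements (Theorem 3 and Corollary 3).

Section 2 gives the model and definitions, Section 3 the bounds, and Section 4 their comparison. Section 5 concludes, and the longer proofs are in the appendices.

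## 2. Preliminaries

### 2.1. Notations and Assumptions

The matrix $\mathbf D\in\mathbb R^{m\times n}$, $n=Nd$, has blocks $\mathbf D[1],\dots,\mathbf D[N]$ of $d$ columns each, and
$$\|\mathbf D^T\mathbf r\|_{2,\infty}=\max_j\|\mathbf D[j]^T\mathbf r\|.$$
Norms without a subscript are Euclidean or spectral. For a set $T$ of blocks, $\mathbf D_T$ is the corresponding submatrix, $\mathbf P_T$ projects onto its span, and $\mathbf P_T^\perp=\mathbf I-\mathbf P_T$. Logarithms are natural, and $\bar\Phi$ is the standard Gaussian upper tail. The lower bounds need no normalization of $\mathbf D$. All our constructions have orthonormal blocks, as assumed in [1].

We use four known facts. In the first two, $\mathbf g$ is a centered, possibly degenerate Gaussian vector, and all sets are closed, convex and symmetric.

- **(G1)** If $\mathbf h$ is independent of $\mathbf g$, then $\Pr\{\mathbf g+\mathbf h\in B\}\le\Pr\{\mathbf g\in B\}$ [14].
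- **(G2)** $\Pr\{\mathbf g\in\bigcap_iB_i\}\ge\prod_i\Pr\{\mathbf g\in B_i\}$ [15].
- **(G3)** For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_{\max}>\sqrt a+\sqrt b+t$ and $s_{\min}<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$ [16].
- **(G4)** $\Pr\{\chi_a^2\le a-t\}\le e^{-t^2/(4a)}$ for $t\ge0$ [17].

### 2.2. Compressive Spectrum Sensing

The receiver observes
$$\mathbf y=\mathbf D\mathbf x+\sigma\mathbf w,\qquad \mathbf w\sim\mathcal N(\mathbf 0,\mathbf I_m),$$
where $\mathbf x$ is block $k$-sparse, that is, it has at most $k$ nonzero blocks. The band is *vacant* if $\mathbf x=\mathbf 0$ and $\sigma>0$.

B-BOLS-CSS starts from $T_0=\emptyset$ and forms $\mathbf r_t=\mathbf P_{T_t}^\perp\mathbf y$. If $\mathbf r_t$ satisfies (1), it returns $T_t$ and the least squares estimate on $T_t$. Otherwise it adds the block that minimizes the next residual norm.

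In [1] the threshold is $\tau=\sqrt d\,\xi\mu_B$, where $\mu_B$ is the block-coherence and $\xi$ is a tuning parameter. We allow any $\tau>0$, chosen with full knowledge of $\mathbf D$. The algorithm is scale invariant, so on a vacant band we take $\sigma=1$.

### 2.3. Definitions

**Definition 1.** For $1\le f\le k\le N$, consider three properties of a pair $(\mathbf D,\tau)$.

- **(A)** Every nonzero block $k$-sparse $\mathbf x$ satisfies $\|\mathbf D^T\mathbf D\mathbf x\|_{2,\infty}>\tau\|\mathbf D\mathbf x\|$.
- **(B)** On a vacant band, B-BOLS-CSS selects fewer than $f$ blocks with probability at least $1/2$.
- **(R)** For every block $k$-sparse $\mathbf x$, B-BOLS-CSS returns the estimate $\mathbf x$ from $\mathbf y=\mathbf D\mathbf x$.

Let $m_{\rm det}$ be the least $m$ for which some pair has (A) and (B). Let $m_{\rm rec}$ be the least $m$ for which some pair has (R) and (B).

Property (A) only asks the algorithm to begin iterating. Property (R) implies it, so $kd\le m_{\rm det}\le m_{\rm rec}$. In (R), extra blocks may be selected if they receive zero coefficients. The case $f=1$ means no false alarm.

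**Definition 2.** Put $L_s=\log(eN/s)$. For $u\ge0$, let $Q_d(u)$ be the solution $z\ge d$ of
$$I_d(z):=\tfrac12\big(z-d-d\log(z/d)\big)=u.$$

The function $Q_d$ is increasing and concave, so $Q_d(cu)\le cQ_d(u)$ for $c\ge1$. It also satisfies $Q_{fd}(fu)=fQ_d(u)$ and
$$d+2u\le Q_d(u)\le d+2\sqrt{du}+2u. \tag{2}$$
For an absolute constant $c>0$,
$$\frac{c\,e^{-u}}{Q_d(u)}\le\Pr\{\chi_d^2\ge Q_d(u)\}\le e^{-u}. \tag{3}$$
The upper bound in (3) is Chernoff's. For the lower bound, Stirling's formula shows that the density is at least a constant times $z^{-1}e^{-I_d(z)}$. Integrate over $[Q_d(u),Q_d(u)+1]$, where $I_d'\le1/2$.

## 3. Measurement Bounds for the Blind Stopping Rule

We first show that a statistic which is large on a whole subspace must be larger still on noise. We then derive the converse and the constructions that match it.

### 3.1. A Small-Ball Estimate

**Lemma 1.** *Let $\mathbf A_1,\dots,\mathbf A_N\in\mathbb R^{K\times d}$, and suppose that*
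$$F(\mathbf y):=\max_j\|\mathbf A_j^T\mathbf y\|\ge\|\mathbf y\|\quad\text{for all }\mathbf y\in\mathbb R^K.$$
*Let $0<\delta<1/2$, $b\ge0$, $u\ge1$ and an integer $1\le q\le N$ satisfy*
$$qd\le\delta K,\qquad qL_q+2Ne^{-u}\le\delta^2K/8. \tag{4}$$
*Then, for $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_K)$,*
$$\Pr\left\{F(\mathbf g)^2\le(1-2\delta)K\Big(1+\frac{b^2}{Q_d(u)}\Big)\right\}\le e^{-q\bar\Phi(b)}+e^{-\delta^2K/8}.$$

*Proof.* See Appendix A. ∎

*Remark 1.* The proof splits $\mathbf g$ into two independent parts. The first identifies blocks that are close to crossing the level, and the second gives each of them a fresh chance to cross it. If the supply of such blocks runs out early, we obtain a vector that violates $F(\mathbf y)\ge\|\mathbf y\|$.

The ingredients have precedents. Gaussian splitting is used in the study of near-maximizers [18], and successive orthogonal selection goes back to [19]. Finding a long vector by a Gaussian correlation inequality is Gluskin's method [11].

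### 3.2. A Lower Bound for Every Measurement Matrix

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $1\le f\le k\le N$ and $N/f\ge C_\varepsilon$. Suppose that, for one set $S$ of $k$ blocks, $\mathbf D_S$ has full column rank and*
$$\|\mathbf D^T\mathbf y\|_{2,\infty}\ge\tau\|\mathbf y\|\quad\text{for all }\mathbf y\in\operatorname{span}(\mathbf D_S). \tag{5}$$
*If*
$$m\le(1-\varepsilon)\,kd\,\frac{Q_d(L_k)+2\log(k/f)}{Q_d(L_k+C_\varepsilon)}, \tag{6}$$
*then, with probability at least $1-2/N$, no residual $\mathbf P_T^\perp\mathbf w$ with $|T|<f$ satisfies (1). On this event, any selection method stopped by (1) selects at least $f$ blocks of a vacant band.*

*Proof.* Let $\delta=\varepsilon/10$, and choose $\eta\in(0,\delta/2)$ with $\eta(3+\log(1/\eta))\le\delta^2/32$. Put
$$q=\Big\lfloor\frac{\eta k}{L_k}\Big\rfloor,\qquad u=L_k+\log\frac1\eta,\qquad p=\frac{4fL_fL_k}{\eta k}.$$
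Let $b=\bar\Phi^{-1}(p)$ if $p<1/2$, and $b=0$ otherwise. Constants $C$ below depend only on $\delta$.

The Gaussian tail estimate gives $b^2\ge2(1-\delta)\log(1/p)-C$ in both cases. Since $L_k\le L_f$, we also have $\log(1/p)\ge\log(k/f)-\delta L_f-C$. For $C_\varepsilon$ large enough, it follows that
$$b^2\ge2\log(k/f)-6\delta L_f.$$
By (2), $Q_d(L_k)+2\log(k/f)\ge2L_f$. Hence
$$Q_d(u)+b^2\ge(1-3\delta)\big(Q_d(L_k)+2\log(k/f)\big).$$
Taking also $C_\varepsilon\ge\log(1/\eta)$, we obtain from (6) that
$$m\le(1-7\delta)\,kd\,\big(1+b^2/Q_d(u)\big). \tag{7}$$
The rank assumption gives $m\ge kd$. Thus $b>0$ and $p<1/2$, which imply
$$fL_f\le\eta k/8,\qquad q\ge\eta k/(2L_k),\qquad qp\ge2fL_f. \tag{8}$$

Fix $T$ with $|T|<f$, and let $E=\operatorname{span}(\mathbf D_S)\cap\operatorname{span}(\mathbf D_T)^\perp$. Its dimension $K$ is at least $(k-f)d\ge(1-\delta)kd$. Condition (4) holds, because $qd\le\eta kd\le\delta K$ and
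$$qL_q+2Ne^{-u}\le\eta k\big(2+\log(1/\eta)\big)+\eta k\le\delta^2K/8.$$
By (5), Lemma 1 applies on $E$ to $F(\mathbf y)=\|\mathbf D^T\mathbf y\|_{2,\infty}/\tau$.

Set $\ell^2=(1-3\delta)kd\,(1+b^2/Q_d(u))$. The vector $\mathbf P_T^\perp\mathbf w$ is the sum of a standard Gaussian vector on $E$ and an independent vector. Therefore (G1), Lemma 1 and (8) give
$$\Pr\{\|\mathbf D^T\mathbf P_T^\perp\mathbf w\|_{2,\infty}\le\tau\ell\}\le e^{-qp}+e^{-\delta^2K/8}\le2e^{-2fL_f}.$$
There are at most $e^{fL_f}$ such sets $T$.

By (7), $m\le(1-4\delta)\ell^2$, so Chernoff's bound gives
$$\Pr\{\|\mathbf w\|>\ell\}\le e^{-4\delta^2\ell^2}\le e^{-fL_f}.$$
Outside an event of probability at most $3e^{-fL_f}\le3/(eN)$, every $T$ with $|T|<f$ thus satisfies
$$\|\mathbf D^T\mathbf P_T^\perp\mathbf w\|_{2,\infty}>\tau\ell\ge\tau\|\mathbf P_T^\perp\mathbf w\|.\qquad∎$$

*Remark 2.* No SNR assumption can replace (5). If (5) fails, continuity gives an $\mathbf x$ supported on $S$, with all $kd$ entries nonzero, for which $\mathbf D\mathbf x$ satisfies (1) strictly. As $\sigma\to0$, its minimum component SNR tends to infinity, yet the algorithm returns the empty set with probability tending to one.

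*Remark 3.* The proof uses no relation between the subspace in (5) and the blocks that define the statistic. It therefore also covers weighted, whitened or separately designed banks of $N$ filters of rank at most $d$.

Taking $\varepsilon=1/2$, and using $m_{\rm det}\ge kd$ when $N/f$ is bounded, we get for all parameters
$$m_{\rm rec}\ge m_{\rm det}\ge c\,kd\,\frac{d+L_f}{d+L_k}, \tag{9}$$
with an absolute constant $c>0$. At a fixed occupancy, Theorem 1 has the following consequence.

**Corollary 1.** *For each $\rho\in(0,1)$ there is a constant $C_\rho$ such that the following holds. If $k\ge\rho N$, $m\le n$ and $(\mathbf D,\tau)$ has property (A), then B-BOLS-CSS selects at least $\lfloor e^{-C_\rho d}N\rfloor$ blocks of a vacant band with probability at least $1-2/N$.*

*Proof.* Let $f=\lfloor e^{-C_\rho d}N\rfloor$, which we may assume is positive, and take $\varepsilon=1/2$. The numerator in (6) is at least $2L_f\ge2C_\rho d$. The denominator is at most $C'd$, where $C'$ depends only on $\rho$. For large $C_\rho$, the right side of (6) therefore exceeds $n$, and both $f\le k$ and $N/f\ge C_{1/2}$ hold. ∎

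### 3.3. Matrices That Attain the Bound

The next lemma controls the false alarms in both of our constructions.

**Lemma 2.** *Let $\mathbf D$ have orthonormal blocks, and let $0<\delta,\tau<1$. Suppose that*
$$(f-1)\tau^2\le\delta,\qquad(1-\delta)^2\tau^2m\ge(1+\delta)Q_d(L_f).$$
*Then B-BOLS-CSS selects fewer than $f$ blocks of a vacant band with probability at least $1-(eN)^{-\delta}-e^{-\delta^2m/4}$.*

*Proof.* Adding block $j$ lowers the residual energy by at least $\|\mathbf D[j]^T\mathbf r_t\|^2$. Hence BOLS satisfies
$$\|\mathbf r_{t+1}\|^2\le\|\mathbf r_t\|^2-\|\mathbf D^T\mathbf r_t\|_{2,\infty}^2. \tag{10}$$
If it performs $f$ iterations and $\|\mathbf w\|^2\ge(1-\delta)m$, then
$$\|\mathbf P_{T_f}\mathbf w\|^2\ge\big(1-(1-\tau^2)^f\big)\|\mathbf w\|^2\ge(1-\delta)^2f\tau^2m\ge Q_{fd}\big((1+\delta)fL_f\big).$$
By (3) and a union bound over at most $e^{fL_f}$ sets, this has probability at most $e^{-\delta fL_f}\le(eN)^{-\delta}$. Fact (G4) bounds the probability that $\|\mathbf w\|^2<(1-\delta)m$. ∎

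**Theorem 2.** *Fix $\varepsilon>0$. Let $k\to\infty$, $N/k\to\infty$, $\log N=o(kd)$ and $1\le f\le k$. If*
$$m\ge(1+\varepsilon)\,kd\,\frac{Q_d(L_f)}{Q_d(L_k)},$$
*then eventually there is a pair $(\mathbf D,\tau)$ with orthonormal blocks that has (A) and (B). The probability in (B) tends to one.*

*Proof.* See Appendix B. ∎

**Corollary 2.** *In the regime of Theorem 2, if $d/L_f$ tends to $0$ or $\infty$, then*
$$m_{\rm det}=(1+o(1))\,kd\,\frac{Q_d(L_f)}{Q_d(L_k)}.$$
*Without the condition on $d/L_f$, this expression is asymptotically correct within a factor $1+1/\sqrt2$. For fixed $d$,*
$$m_{\rm det}=(1+o(1))\,kd\,\frac{\log(N/f)}{\log(N/k)}.$$

*Proof.* Since $L_k\to\infty$, concavity gives $Q_d(L_k+C_\varepsilon)\sim Q_d(L_k)$. The numerator in (6) is at least $d+2L_f$. By (2),
$$\frac{Q_d(L_f)}{d+2L_f}\le1+\frac{2\sqrt{dL_f}}{d+2L_f}\le1+\frac1{\sqrt2},$$
and the middle expression tends to one in the two stated cases. For fixed $d$, use $Q_d(u)\sim2u$. ∎

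*Remark 4.* The construction confines all blocks to a subspace of dimension $kd$. The other coordinates contain only noise and act as a noise reference. This suffices for (A) and (B), but recovery calls for a different matrix.

### 3.4. The Complete Algorithm and a Modified Rule

To separate the cost of the statistic from the cost of blindness, consider also the rule$$\max_{|J|=k}\|\mathbf D_J^T\mathbf r\|\le\tfrac12\|\mathbf r\|. \tag{11}$$
It is evaluated by summing the $k$ largest block energies. Here $k$ is the design limit of the system, so neither the actual sparsity nor $\sigma$ is needed. The idea parallels the passage from the square-root Lasso to square-root Slope [20].

**Theorem 3.** *Obtain $\mathbf D$ by orthonormalizing each block of a standard Gaussian matrix. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following statements hold with probability tending to one as $N\to\infty$.*

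*(a) If $m\ge\max\{(1+\varepsilon)kQ_d(L_f),\ C_\varepsilon k(d+L_k)\}$, then a threshold depending only on $k$ and $\varepsilon$ gives (R) and (B).*

*(b) If $m\ge Ck(d+L_k)$ for an absolute constant $C$, then BOLS stopped by (11) recovers every noiseless block $k$-sparse spectrum and selects no block of a vacant band.*

*Proof.* See Appendix C. ∎

**Corollary 3.** *Let $N\to\infty$. If $L_k=O(d)$, then both $m_{\rm det}$ and $m_{\rm rec}$ have order $k(d+L_f)$. If $L_k=o(d)$ and $d=o(L_f)$, then*
$$m_{\rm det}\sim m_{\rm rec}\sim2k\log(N/f).$$

*Proof.* The first claim follows from (9) and Theorem 3(a). For the second, (2) gives $Q_d(L_k+C_\varepsilon)\sim d$ and $Q_d(L_f)\sim2L_f$, while $d+L_k=o(L_f)$. Now apply Theorems 1 and 3(a). ∎

## 4. Comparison of Results

The comparisons in this section are analytical.

### 4.1. Comparison with Theorem 3 in [1]

The derivation of the SNR bound in [1] needs $k\tau^2<1$. Its probability bound is informative only when $\tau^2$ is at least of order $d\log n/m$. Even apart from the coherence condition, that analysis thus needs order $kd\log n$ measurements.

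For $f=1$ and $L_k\ll d\ll\log N$, Corollary 3 lowers this to $(2+o(1))k\log N$ for noiseless recovery. It also shows that no matrix or threshold can lower it further.

### 4.2. Comparison between the Two Stopping Rules

The table lists the number of measurements for $f=1$, with $\beta,\rho\in(0,1)$ fixed.

| Regime | $m_{\rm det}$ | $m_{\rm rec}$ | Recovery with (11) |
|---|---|---|---|
| $d$ fixed, $k=N^\beta$ | $\sim kd/(1-\beta)$ | $O(k\log N)$ | $O(k\log N)$ |
| $d$ fixed, $k=\rho N$ | $\Theta(k\log N)$ | $\Theta(k\log N)$ | $O(k)$ |
| $L_k\ll d\ll\log N$ | $\sim2k\log N$ | $\sim2k\log N$ | $O(kd)$ |
| $d\ge\log N$ | $\Theta(kd)$ | $\Theta(kd)$ | $O(kd)$ |

In the second row, rule (1) needs $m/n\to\infty$ for every matrix. Rule (11) works with $m/n=O(\rho\log(e/\rho))$, which is below one for small $\rho$.

## 5. Conclusion

The $\ell_{2,\infty}$ blind rule has a measurement cost that no matrix design or threshold can remove. For a guarantee over all spectra at fixed occupancy, operating below the Nyquist rate without false alarms requires a block length at least of order $\log N$. Summing the largest block energies avoids this restriction at small occupancy.

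The converse is worst-case over spectra, like the guarantee in [1], and our recovery statements are noiseless. We have not determined the leading constant of $m_{\rm det}$ when $d\asymp\log(N/f)$, or the order of $m_{\rm rec}$ when $\log(N/k)\gg d$.

## Appendix A. Proof of Lemma 1

Write $Q=Q_d(u)$ and
$$\alpha=\sqrt{\frac Q{Q+b^2}},\qquad\beta=\frac b{\sqrt{Q+b^2}},\qquad\ell=\frac{\sqrt{(1-2\delta)K}}\alpha.$$
We must bound $\Pr\{F(\mathbf g)\le\ell\}$. Represent $\mathbf g=\alpha\mathbf g_1+\beta\mathbf g_2$ with independent standard Gaussian vectors $\mathbf g_1,\mathbf g_2$.

For $J\subseteq\{1,\dots,N\}$, let $\boldsymbol\Pi_J$ project onto the span of the columns of all $\mathbf A_j$ with $j\in J$. Put $\mathbf h_J=\alpha\mathbf g_1+\beta\boldsymbol\Pi_J\mathbf g_2$. Define the closed symmetric convex set
$$B_J=\Big\{\mathbf h:\ |\langle\mathbf A_j\mathbf v,\mathbf h\rangle|+\beta b\,\|\boldsymbol\Pi_J^\perp\mathbf A_j\mathbf v\|\le\ell\ \text{ for all $j$ and all unit }\mathbf v\Big\},$$
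which may be empty. Call $J$ *terminal* if $\mathbf h_J\in B_J$.

**Step 1: a nonterminal set gives a fresh chance to exceed $\ell$.** Reveal $\mathbf g_1$ and start with $J_0=\emptyset$. If $J_i$ is not terminal, choose a pair $(j,\mathbf v)$ whose inequality is violated at $\mathbf h_{J_i}$. For measurability, take the first such pair in a fixed countable dense list. Set $J_{i+1}=J_i\cup\{j\}$ and reveal $\boldsymbol\Pi_{J_{i+1}}\mathbf g_2$.

Each new subspace is determined by information already revealed. Hence, before this reveal, $\boldsymbol\Pi_{J_i}^\perp\mathbf g_2$ is conditionally standard Gaussian on the range of $\boldsymbol\Pi_{J_i}^\perp$. The variable $\langle\mathbf A_j\mathbf v,\mathbf g\rangle$ is therefore conditionally Gaussian, with mean $\langle\mathbf A_j\mathbf v,\mathbf h_{J_i}\rangle$ and standard deviation $\beta\|\boldsymbol\Pi_{J_i}^\perp\mathbf A_j\mathbf v\|$.

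By the violated inequality, its absolute value exceeds $\ell$ with conditional probability at least $\bar\Phi(b)$. If the variance is zero, this probability is one. The outcome is known after the reveal, and an excess implies $F(\mathbf g)>\ell$. Thus
$$\Pr\{F(\mathbf g)\le\ell\}\le(1-\bar\Phi(b))^q+\sum_{|J|<q}\Pr\{J\text{ is terminal}\}. \tag{12}$$

**Step 2: a small set is rarely terminal.** Fix $J$ with $|J|<q$, and let $\mathbf y=\boldsymbol\Pi_J^\perp\mathbf g_1$. The decomposition $\mathbf h_J=\alpha\mathbf y+\boldsymbol\Pi_J\mathbf g$ has independent terms. By (G1),
$$\Pr\{J\text{ is terminal}\}\le\Pr\{\alpha\mathbf y\in B_J\}.$$

Let $\mathbf R_j$ project onto the column space of $\boldsymbol\Pi_J^\perp\mathbf A_j$, which has dimension at most $d$. Consider the event
$$\mathcal E=\{\alpha\mathbf y\in B_J\}\cap\bigcap_j\{\|\mathbf R_j\mathbf y\|^2\le Q\}.$$
By (G2) and (3),
$$\Pr(\mathcal E)\ge\Pr\{\alpha\mathbf y\in B_J\}(1-e^{-u})^N\ge\Pr\{\alpha\mathbf y\in B_J\}\,e^{-2Ne^{-u}}. \tag{13}$$

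On $\mathcal E$, fix $j$ and a unit vector $\mathbf v$. Put $z=|\langle\mathbf A_j\mathbf v,\mathbf y\rangle|$ and $s=\|\boldsymbol\Pi_J^\perp\mathbf A_j\mathbf v\|$. Then $z\le s\|\mathbf R_j\mathbf y\|\le s\sqrt Q$, and so
$$\ell\ge\alpha z+\beta bs\ge z\Big(\alpha+\frac{\beta b}{\sqrt Q}\Big)=\frac z\alpha.$$
Maximizing over $(j,\mathbf v)$ and using the hypothesis on $F$, we get
$$\|\mathbf y\|^2\le F(\mathbf y)^2\le\alpha^2\ell^2=(1-2\delta)K.$$

However, $\|\mathbf y\|^2$ is chi-squared with between $(1-\delta)K$ and $K$ degrees of freedom. By (G4), $\Pr(\mathcal E)\le e^{-\delta^2K/4}$. There are at most $e^{qL_q}$ sets $J$, so (13) and (4) bound the sum in (12) by
$$\exp\big(qL_q+2Ne^{-u}-\delta^2K/4\big)\le e^{-\delta^2K/8}.\qquad∎$$

## Appendix B. Proof of Theorem 2

The argument is a block version of the random inradius estimate [11, 13], with the constant retained. Fix a small $\delta>0$. Put $K=kd$ and $Q=Q_d(L_k)$, and draw a standard Gaussian matrix $\mathbf G\in\mathbb R^{K\times Nd}$. We claim that, with probability tending to one,
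$$\max_j\|\mathbf G[j]^T\mathbf y\|^2\ge(1-4\delta)Q\quad\text{for every unit }\mathbf y\in\mathbb R^K. \tag{14}$$

Suppose first that $L_k\le\delta^2d$. Then $Q\le(1+3\delta)d$. The maximum in (14) is at least $\|\mathbf G^T\mathbf y\|^2/N$. By (G3) and $N/k\to\infty$, this is at least $(1-o(1))d$ uniformly in $\mathbf y$, which gives (14).

Suppose next that $L_k>\delta^2d$. For a fixed unit $\mathbf y$, the variables $\|\mathbf G[j]^T\mathbf y\|^2$ are independent $\chi_d^2$ variables. By concavity and (3), each is at least $(1-\delta)Q$ with probability $p\ge ce^{-(1-\delta)L_k}/Q$. Since $d$ and $Q$ are $O(L_k)$, we have $Np/K\to\infty$.

The probability that fewer than $k$ blocks reach this level is thus at most $e^{-Np/8}$. Take a $\delta/4$-net of the unit sphere with at most $(12/\delta)^K$ points. With probability tending to one, every net point has $k$ such blocks. Moreover, (G3) gives, with probability at least $1-e^{-kL_k}$,
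$$\max_{|J|=k}\|\mathbf G_J\|\le2\sqrt K+2\sqrt{kL_k}\le4\sqrt{kQ}.$$
For an arbitrary unit $\mathbf y$, let $J$ consist of $k$ such blocks for its nearest net point. Then
$$\|\mathbf G_J^T\mathbf y\|\ge\big(\sqrt{1-\delta}-\delta\big)\sqrt{kQ}\ge(1-2\delta)\sqrt{kQ},$$
which proves (14).

Since $k\to\infty$ and $\log N=o(K)$, (G3) also gives $\max_j\|\mathbf G[j]\|^2\le(1+o(1))K$ with probability tending to one. Any $k$ blocks are almost surely linearly independent. Fix a realization with all these properties, orthonormalize its blocks, and append $m-K$ zero rows to obtain $\mathbf D$. By (14), property (A) holds with
$$\tau^2=(1-5\delta)Q/K.$$

Finally, let $f'=\min\{f,\lceil k/L_k^2\rceil\}$. Then $f'\tau^2\to0$ and
$$L_{f'}\le\max\{L_f,\ L_k+2\log L_k\}=(1+o(1))L_f.$$
For $\delta$ small in terms of $\varepsilon$, Lemma 2 applies with $f'$ in place of $f$ and proves (B). ∎

## Appendix C. Proof of Theorem 3

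Fix $\delta\in(0,1/4]$ and let $m\ge C_\delta k(d+L_k)$. By (G3) and a union bound, with probability tending to one,
$$(1-\delta)\|\mathbf z\|^2\le\|\mathbf D\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2 \tag{15}$$
for every $\mathbf z$ with at most $122k$ nonzero blocks. Indeed, the Gaussian matrix divided by $\sqrt m$ satisfies this with $\delta/3$ in place of $\delta$. Orthonormalization then multiplies it by a block-diagonal matrix with squared singular values between $(1+\delta/3)^{-1}$ and $(1-\delta/3)^{-1}$.

**Step 1: neither rule stops early.** Let $\mathbf y=\mathbf D\mathbf x$, with $\mathbf x$ supported in a set $S$ of $k$ blocks. Write $\phi_t=\|\mathbf r_t\|$ and $M_t=\|\mathbf D^T\mathbf r_t\|_{2,\infty}$. For $t\le121k$, (15) gives
$$\phi_t\ge\sqrt{1-\delta}\,\|\mathbf x_{S\setminus T_t}\|. \tag{16}$$
Also $\phi_t^2=\langle\mathbf D_{S\setminus T_t}^T\mathbf r_t,\mathbf x_{S\setminus T_t}\rangle$, so
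$$kM_t^2\ge\|\mathbf D_S^T\mathbf r_t\|^2\ge(1-\delta)\phi_t^2. \tag{17}$$
In this range of $t$, neither (11) nor (1) with $\tau^2=(1-2\delta)/k$ accepts a nonzero residual.

**Step 2: the residual vanishes within $120k$ iterations.** Bounds of this kind are due to Zhang [21] and Foucart [22]. We include a proof for blocks.

Suppose that $q=120k+1$ iterations are performed. For $t<t'\le q$, let $\Delta=|S\cap(T_{t'}\setminus T_t)|$. Split $S\setminus T_t$ into the blocks inside and outside $T_{t'}$. By (15) and (16),
$$\phi_t^2\le\sqrt{2\Delta}\,M_t\phi_t+\sqrt3\,\phi_t\phi_{t'}.$$
Hence $\phi_t^2\le8\Delta M_t^2$ whenever $\phi_{t'}\le\phi_t/4$.

Assign iteration $t<q$ to level $i\in\mathbb Z$ if $2^{-i-1}<\phi_t\le2^{-i}$. By (10), the sum of $M_t^2$ over level $i$ is at most $4^{-i}$. Let $\Delta_i$ count the blocks of $S$ selected at levels $i$, $i+1$ and $i+2$, so that $\sum_i\Delta_i\le3k$.

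If $\phi_q\le2^{-i-3}$, take $t'$ to be the first time at which $\phi_{t'}\le2^{-i-3}$. The last inequality then shows that level $i$ has at most $32\Delta_i$ iterations. At most three other levels are nonempty, and by (17) each has at most $8k$ iterations. Therefore $q\le96k+24k$, a contradiction. Once the residual vanishes, (15) shows that the estimate equals $\mathbf x$.

**Step 3: the vacant band.** For (a), put $f'=\min\{f,\lceil\delta k\rceil\}$. Then $(f'-1)\tau^2\le\delta$ and
$$Q_d(L_{f'})\le\max\{Q_d(L_f),\ C'_\delta(d+L_k)\}.$$
Lemma 2 applies when $\delta$ is small and $C_\varepsilon$ is large.

For (b), take $\delta=1/4$. By (15), (3) and a union bound, with probability at least $1-e^{-kL_k}$,
$$\max_{|J|=k}\|\mathbf D_J^T\mathbf w\|^2\le2\max_{|J|=k}\|\mathbf P_J\mathbf w\|^2\le2kQ_d(2L_k)\le m/8.$$
Since $\|\mathbf w\|^2\ge m/2$ with probability tending to one, (11) holds at the start. ∎

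## References

[1] L. Lu, W. Xu, Y. Wang, Z. Tian, Compressive spectrum sensing using blind-block orthogonal least squares, arXiv:2211.07182.

[2] Y. C. Eldar, P. Kuppinger, H. Bölcskei, Compressed sensing of block-sparse signals: uncertainty relations and efficient recovery, arXiv:0906.3173.

[3] S. Chen, Z. Cheng, C. Liu, F. Xi, A blind stopping condition for orthogonal matching pursuit with applications to compressive sensing radar, Signal Process. 165 (2019).

[4] C. Soussen, R. Gribonval, J. Idier, C. Herzet, Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares, arXiv:1111.0522.

[5] Y. Luo, R. Xie, H. Yin, W. Wang, Stopping condition for greedy block sparse signal recovery, arXiv:1612.07413.

[6] S. Kallummil, S. Kalyani, Generalized residual ratio thresholding, arXiv:1912.08637.

[7] Z. Ben-Haim, Y. C. Eldar, Near-oracle performance of greedy block-sparse estimation techniques from noisy measurements, arXiv:1009.0906.

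[8] C. Amiraz, R. Krauthgamer, B. Nadler, Tight recovery guarantees for orthogonal matching pursuit under Gaussian noise, arXiv:1905.12347.

[9] C. Butucea, E. Mammen, M. Ndaoud, A. B. Tsybakov, Variable selection, monotone likelihood ratio and group sparsity, arXiv:2112.15042.

[10] F. Bunea, J. Lederer, Y. She, The group square-root Lasso: theoretical properties and fast algorithms, IEEE Trans. Inf. Theory 60 (2014).

[11] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, Math. USSR-Sb. 64 (1989).

[12] B. Carl, A. Pajor, Gelfand numbers of operators with values in a Hilbert space, Invent. Math. 94 (1988).

[13] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010).

[14] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955).

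[15] T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014).

[16] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[17] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000).

[18] J. Ding, R. Eldan, A. Zhai, On multiple peaks and moderate deviations for the supremum of a Gaussian field, Ann. Probab. 43 (2015).

[19] A. Dvoretzky, C. A. Rogers, Absolute and unconditional convergence in normed linear spaces, Proc. Natl. Acad. Sci. USA 36 (1950).

[20] A. Derumigny, Improved bounds for square-root Lasso and square-root Slope, Electron. J. Stat. 12 (2018).

[21] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inf. Theory 57 (2011).

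[22] S. Foucart, Stability and robustness of weak orthogonal matching pursuits, in: Recent Advances in Harmonic Analysis and Applications, Springer, 2013.
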